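# Sharing Without Relatedness: Module Alignment under Independent Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular Universal Reparameterization (MUiR) decides which parts of several networks should share parameters. Each of $L$ locations starts with its own module, samples modules in proportion to their usage, and keeps the one it prefers. If all locations have the same best module, the search takes $O(\log L)$ generations. What does it do if they have nothing in common? This paper answers the question for independent random preferences. Sharing appears anyway: the number of surviving modules is $L/(\ln L-\ln\ln L+O(1))$. Usage first follows an exponential law and finally concentrates at $\ln L$. The search stabilizes after $2L\ln\ln L$ generations, with fluctuations at most of order $L$. The proofs rest on an exact martingale that links the usage of a module to its exposure. A one-parameter drift law suggested by the analysis also reproduces, within 2.5%, the counts of generic modules and pseudo-tasks reported for MUiR.

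## 1 Introduction

Methods that learn what to share produce an alignment, which says which parts of which models use the same parameters. It is tempting to read the alignment as a measurement: a module used in many places seems to have captured something general. Such a reading needs a baseline, namely the alignment that the method would produce if there were nothing general to find.

This paper computes that baseline for the search in MUiR, introduced by Meyerson and Miikkulainen [1]. MUiR cuts a set of architectures into $L$ parameter blocks, called pseudo-tasks or locations, and assigns a hypermodule to each. Initialization is *pessimistic*, with one module per location. Sampling is *proportional* to current usage. A module that loses its last user is therefore lost to every location, including those that would have liked it best.

To remove all relatedness, each location is given an independent random ranking of the modules. No module is better than another on average, and no location ever accepts a worse module. Even so, all but a $1/\ln L$ fraction of the modules disappear, and almost every survivor is widely shared. The running time changes from logarithmic to superlinear. Both the number of survivors and the running time are determined with their exact leading constants.

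## 2 Problem Statement and Related Work

There are $L$ locations and $L$ modules, and each location has a fixed strict ranking of the modules. Initially $\psi_0(\ell)=\ell$. In generation $t+1$, every location $\ell$ independently draws a uniform location $J$, possibly itself. It then sets $\psi_{t+1}(\ell)$ to whichever of $\psi_t(\ell)$ and $\psi_t(J)$ it ranks higher. This is the algorithm of [1, Theorem 3.2], with $D=L$ and $\lambda=1$.

The *usage* $n_k(t)$ is the number of locations holding module $k$. A module is *active* if its usage is positive, and $K_t$ counts the active modules. The *runtime* $R$ is the first time at which every location holds its best active module. Nothing changes after time $R$. The question is: *What are the number of modules, their usage, and the runtime when the rankings are independent and uniform?*

The analysis in [1] assumes that one module is best for everyone. That module then spreads like a rumor under the pull protocol [2], and competition among the other modules plays no role.

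In the voter model, agents copy unconditionally and a single opinion survives [3]. The partisan voter model [4] gives agents private preferences between two opinions. The process above is its extreme case, extended to as many opinions as agents. Becchetti et al. [5] let acceptance depend on the pair of opinions, and analyze two opinions.

The closest results on surviving diversity are those of Berenbrink et al. [6], where copying is restricted by a common compatibility graph on opinions. They prove lower bounds on the number of survivors, and a tight worst-case stabilization time of $O(L^2\log L)$ single-agent steps, which corresponds to $O(L\log L)$ generations. Their acceptance rule is symmetric and the same for all agents, so it does not cover private rankings.

Several classical ideas are used below. The acceptance probabilities come from the theory of records [7]. The early phase resembles a critical branching process, and is analyzed with the usual recursion for reciprocals of generating functions [8, 9]. Random copying is an established null model for popularity [10]. These ideas describe the process while almost every sample is new to the location that draws it. The final state and the runtime are decided after that stops being true.

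## 3 Alignment under Independent Preferences

This section first introduces the martingale behind the analysis. It then gives the number of modules, their usage, and the runtime.

### 3.1 Usage and exposure

Let $S_\ell(t)$ be the set of modules that $\ell$ has seen, including its initial one, and let $s_\ell(t)=|S_\ell(t)|\le t+1$. The *exposure* $m_k(t)$ is the number of locations that have seen $k$. Let $\mathcal H_t$ be the history of draws and mappings.

A history constrains each ranking separately, and only through its relative order on $S_\ell(t)$. Hence the rankings are still independent given $\mathcal H_t$. A newly seen module is adopted with probability $1/(s_\ell(t)+1)$, and a repeat changes nothing.

For $0\le\gamma(t+1)\le 1/2$, define

$$Z_k^\gamma(t)=(1-\gamma)^{-m_k(t)}\prod_{\ell:\,\psi_t(\ell)=k}\bigl(1-\gamma s_\ell(t)\bigr).\tag{1}$$

This quantity satisfies an exact identity (proof in S.1).

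**Lemma 3.1.** *In this range of $t$, $Z_k^\gamma$ is a positive martingale with mean one. For $k\ne k'$, the product $Z_k^\gamma Z_{k'}^\gamma$ is a supermartingale.*

When $1/\gamma$ is close to the number of active modules, $(1-\gamma)^LZ_k^\gamma$ estimates the probability that $k$ is nobody's best active module. The martingale thus gives access to very rare modules, and these determine the runtime.

### 3.2 Number and usage of modules

At first, a location switches in generation $t$ with probability about $1/t$. Each module gains and loses users at equal rates, so usage drifts neutrally on the time scale $\ln t$. The drift stops near $t=L/\ln L$, when each location has seen a constant fraction of the active modules. The next two results make this precise (estimates in S.2, proofs in S.3 and S.4).

**Theorem 3.2.** *With probability $1-O(L^{-4})$, simultaneously for all $t\ge1$,*

$$\frac{L}{K_t}=\ln\min\Bigl\{t,\frac L{\ln L}\Bigr\}+O(1).$$

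*The expected fraction of locations that end with their top-ranked module is at most $(1+o(1))/\ln L$.*

**Theorem 3.3.** *The following limits hold in probability.*

*(a) If $t\to\infty$ and $t=o(L/\ln L)$, then for each $x>0$ the fraction of active modules with $n_k(t)>x\ln t$ tends to $e^{-x}$.*

*(b) For each $\eta>0$, the fraction of surviving modules with final usage between $(1-\eta)\ln L$ and $(1+\eta)\ln L$ tends to one.*

In [1], reparameterization saves parameters once the mean usage exceeds a constant, and a module is called *generic* if its usage exceeds the context size. By Theorem 3.2, unrelated pseudo-tasks pass the first threshold after a number of generations that does not grow with $L$. By Theorem 3.3, almost all of their surviving modules are generic.

### 3.3 Runtime

Most modules are eliminated early, but the last improvement comes very late (proof in S.5).

**Theorem 3.4.** *The runtime satisfies*

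$$\lim_{x\to\infty}\ \limsup_{L\to\infty}\ \Pr\bigl(|R-2L\ln\ln L|>xL\bigr)=0,$$

*and $\mathbb ER=(2+o(1))L\ln\ln L$.*

The constant 2 has a simple origin. Of order $\ln^2L$ modules are wanted by exactly two locations, only one of which has found the module. The other must draw that one location, which takes a roughly exponential time with mean $L$. The longest of these waits is about $L\ln(\ln^2L)$.

**Table 1.** *Runtime of alignment.* The worst case is elementary and is included in S.5 for comparison.

| Preferences | Common best module [1] | Independent | Worst case |
|---|---|---|---|
| Expected runtime | $O(\log L)$ | $(2+o(1))L\ln\ln L$ | $\Theta(L\log L)$ |

## 4 Comparison with Reported Module Counts

This section is a numerical observation, and no theorem depends on it. The supplement of [1] gives counts for one run across vision, language, and genomics. That run had 12,764 pseudo-tasks and ended with 5,010 modules. A module was generic if it was used more than four times, and a pseudo-task was generic if its module was.

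The discrete counterpart of the law in Theorem 3.3(a) is geometric. It is also the exact law for a linear birth-and-death process started from one individual and conditioned on being alive [8]. Matching the mean usage fixes its ratio at $r=1-5010/12764$. It then predicts $5010\,r^4$ generic modules, with mean usage $4+1/(1-r)$.

**Table 2.** *Reported counts and neutral drift.* Only the mean usage is fitted.

| | Reported in [1] | Geometric law |
|---|---|---|
| Generic modules | 666 | 682 |
| Generic pseudo-tasks | 4,363 | 4,468 |

The experiment is outside the scope of the theorems. Its modules were trained during the search, only half of the locations sampled in each generation, and its mean usage was small. The agreement shows only that these two counts do not distinguish discovered generality from drift. It does not bear on the accuracy gains or the architecture-dependent sharing found in [1].

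## 5 Discussion and Future Work

Usage counts are best reported next to a drift baseline with the same mean, since large counts arise without any relatedness. The results also show a cost of proportional sampling: under independent preferences, almost every location loses its best module before seeing it.

Two extensions remain open. Rankings could mix a common quality with private noise, which would interpolate between the first two cases of Table 1. Rankings could also change as modules are trained, which may favor incumbents and stop the drift earlier.

## 6 Conclusion

With independent preferences, the MUiR search keeps about $L/\ln L$ modules, shares almost every one of them about $\ln L$ times, and takes about $2L\ln\ln L$ generations. Its logarithmic runtime depends on related pseudo-tasks, whereas the emergence of widely shared modules does not.

## S Supplemental Material

Fix $\tau>0$ below a sufficiently small absolute constant, and let $L$ be large in terms of $\tau$. Put

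$$\Lambda=\ln L,\quad \mu=\Lambda-\ln\Lambda,\quad t_*=\lfloor\tau L/\Lambda\rfloor,\quad q_t=\frac1{t+2},\quad \varepsilon_t=\Bigl(\frac{(t+2)\Lambda}{L}\Bigr)^{1/20}.$$

For $t\le t_*$, the number $\varepsilon_t$ is small, $\varepsilon_t\ge L^{-1/20}$, and $\sum_{r\le t}q_r\varepsilon_r=O(\varepsilon_t)$. The letters $c,C$ denote positive constants that may change between uses. They are absolute in S.2, and may depend on $\tau$ afterwards.

Besides the Chernoff and Hoeffding bounds, the proofs use Freedman's inequality [11]. If a martingale starts at zero, has increments bounded in absolute value by $b$, and has total conditional variance at most $v$, then its absolute value ever reaches $x$ with probability at most $2\exp(-x^2/(2v+2bx))$.

### S.1 Proof of Lemma 3.1

Write $Z_k^\gamma=\prod_\ell x_{k\ell}$, where

$$x_{k\ell}=\frac{1-\gamma s_\ell\mathbf 1[\psi(\ell)=k]}{(1-\gamma)^{\mathbf 1[k\in S_\ell]}}.$$

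All factors start at one. Locations update independently given the history, so it suffices to treat one location. Condition also on its draw, and let $s=s_\ell$. The factor can change in two ways.

- A holder of $k$ sees a new module. The numerator then has mean $\frac1{s+1}+\frac s{s+1}(1-\gamma(s+1))=1-\gamma s$.
- The location sees $k$ for the first time. The numerator then has mean $1-\gamma$, which cancels the new denominator.

This proves the martingale property.

Both $x_{k\ell}$ and $x_{k'\ell}$ change only if $\ell$ holds one of these modules and sees the other for the first time. Whichever it keeps, their product is multiplied by

$$\frac{1-\gamma(s+1)}{(1-\gamma s)(1-\gamma)}\le1.\qquad∎$$

### S.2 Estimates up to time $t_*$

Fix a deterministic $\gamma\in[0,2\Lambda/L]$ and write $Z_k=Z_k^\gamma$. A location is *slow* at time $t$ if more than $\varepsilon_t(t+2)$ of its draws so far have shown it a module it had already seen. Let $M=L^{1/4}$, and let $\omega(n)=n^2$ for $n\le M$ and $\omega(n)=2Mn-M^2$ otherwise. Time $t$ is *regular* if the following hold.

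- **(R1)** $\sum_k\omega(n_k(t))\le9L\Lambda$.
- **(R2)** At most $L^{0.95}q_t$ locations are slow.
- **(R3)** $m_k(t)\le2(t+1)(n_k(t)+7\Lambda)$ for all $k$.
- **(R4)** $Z_k(t)\le L^{0.01}$ for all $k$.

By Cauchy–Schwarz for the modules with $n_k\le M$, and $\omega(n)\ge Mn$ for the others, (R1) implies

$$\sum_{k\in S_\ell(t)}n_k(t)\le\sqrt{9(t+1)L\Lambda}+9L^{3/4}\Lambda\le\varepsilon_t^4L,\qquad \max_kn_k(t)\le9L^{3/4}\Lambda.\tag{2}$$

Condition (R2) implies

$$\sum_\ell\frac1{s_\ell(t)+1}\le Lq_t(1+3\varepsilon_t).\tag{3}$$

**Lemma S.1.** *With probability $1-O(L^{-5})$, all times $t\le t_*$ are regular. Moreover, $\mathbb EZ_k(t)^{1000}\le L$ for $t\le t_*$.*

*Proof.* **(R3).** Lemma 3.1 with parameter $1/(2(t+1))$ gives $\mathbb E[2^{-n_k}e^{m_k/(2(t+1))}]\le1$. Apply Markov's inequality at level $L^7$, and take a union bound over $k$ and $t$.

**(R4).** Let $p=1000$ and $\gamma'=p\gamma/(1+p\gamma(t_*+1))$. For $s\le t_*+1$ and $m\le L$,

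$$(1-\gamma s)^p\le\frac1{1+p\gamma s}\le1-\gamma's,\qquad \Bigl(\frac{1-\gamma'}{(1-\gamma)^p}\Bigr)^m\le e^{2Lp^2\gamma^2(t_*+1)}\le L,$$

because $\tau$ is small. Thus $Z_k^p\le LZ_k^{\gamma'}$, which gives the moment bound. Markov's inequality and a union bound give (R4).

**A concentration bound.** Let $\nu$ be the first time at which (R1) or (R2) fails, capped at $t_*$. Let $\Phi_t$ be adapted. Suppose that, given $\mathcal H_t$, the value $\Phi_{t+1}$ depends only on $\psi_{t+1}$ and the draw of one fixed location $\ell_0$. Suppose also that changing the outcome at one location changes it by at most $b$.

Reveal the outcomes one location at a time. A location $\ell\ne\ell_0$ switches with probability at most $1/(s_\ell+1)$, so it contributes conditional variance at most $b^2/(s_\ell+1)$. By (3), the total variance up to time $\nu$ is $O(b^2L\Lambda)$. Freedman's inequality gives, except with probability $e^{-L^{1/4}}$,

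$$\Bigl|\sum_{r<t}\bigl(\Phi_{r+1}-\mathbb E[\Phi_{r+1}\mid\mathcal H_r]\bigr)\Bigr|\le bL^{2/3}\quad\text{for all }t\le\nu.\tag{4}$$

**(R1).** Let $t<\nu$, condition on $\mathcal H_t$, and let primes denote time $t+1$. By (2), each holder leaves its module with probability at least $q_t(1-\varepsilon_t)$. Together with (3), this gives

$$\mathbb En_k'\le(1+4q_t\varepsilon_t)n_k,\qquad\sum_k\operatorname{Var}n_k'\le3Lq_t.$$

The function $\omega$ is increasing, its derivative is 2-Lipschitz, and $\omega(n)/n^2$ is nonincreasing. Hence

$$\mathbb E\sum_k\omega(n_k')\le(1+4q_t\varepsilon_t)^2\sum_k\omega(n_k)+3Lq_t.$$

Divide the sum at time $t$ by $\prod_{r<t}(1+4q_r\varepsilon_r)^2\le2$, and apply (4) with $b=2M$. The sum at time $\nu$ is then at most $2(L+3L\Lambda+2L^{11/12})\le9L\Lambda$.

**(R2).** By (2), the repeat counts of the locations up to time $\min(t,\nu)$ are jointly dominated by independent $\mathrm{Bin}(t,\varepsilon_t^4)$ variables. Chernoff bounds give the following on $\{t\le\nu\}$, with superpolynomially small failure probability.

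If $t+2\ge L^{1/15}$, then $\varepsilon_t(t+2)\ge L^{1/60}$ and no location is slow. Otherwise there are at most $2L(t+2)\varepsilon_t^4$ repeats in total, so at most $2L\varepsilon_t^3\le L^{0.95}q_t$ locations are slow.

Thus (R1) and (R2) both hold at time $\nu$, and so they hold throughout. ∎

Let $f_u(n)=1-(1-u)^n$, with $f_u(0)=0$. For a fixed location $\ell_0$, let $\varphi_k(t,u)=1$ if $k\in S_{\ell_0}(t)$, and $\varphi_k(t,u)=f_u(n_k(t))$ otherwise.

**Lemma S.2.** *There are absolute constants $C,t_0$ with the following property. For $t_0\le t\le t_*$ and $t/L\le u\le1$, put*

$$V^\pm=\frac{L\,e^{\pm Ct/(Lu)}}{(1\mp C\varepsilon_t)/u+\ln t\mp C}\pm L^{0.97}.$$

*(a) $V^-\le\mathbb E\sum_kZ_k(t)f_u(n_k(t))\le V^+$.*

*(b) With probability $1-O(L^{-5})$, for every $\ell_0$,*
$$V^-\le\sum_kf_u(n_k(t))\le\sum_k\varphi_k(t,u)\le V^+.$$

*Proof.* **One generation.** Let $r<t$ be regular, and write $q=q_r$ and $\varepsilon=\varepsilon_r$. For $v\in(0,1]$, define

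$$G_r(v)=1-(1-v+qv)e^{-qv},\qquad G_r^\pm(v)=(1\pm C_1q\varepsilon)G_r(v),$$

where $C_1$ is a large absolute constant. Then $v/2\le G_r(v)\le\min(v,1-q/2)$, so $v/4\le G_r^\pm(v)\le1$. Expanding the exponential gives

$$1/G_r(v)=1/v+q+O(q^2).\tag{5}$$

Fix a module $k$ with no slow holder, and let $n=n_k(r)$ and $n'=n_k(r+1)$. Let $\tilde{\mathbb E}$ be expectation given $\mathcal H_r$, weighted by $Z_k(r+1)/Z_k(r)$. By S.1, this weighting leaves the locations independent and their draws uniform. It multiplies the probabilities of leaving and adopting $k$ by $1+O(\gamma(r+2))=1+O(\varepsilon)$.

By (2), each holder therefore leaves with probability $d_\ell=q(1+O(\varepsilon))$. A location that has not seen $k$ adopts it with probability $b_\ell=(1+O(\varepsilon))n/(L(s_\ell+1))=O(\varepsilon)$. By (R3) and (3),

$$qn(1-C\varepsilon)-2n^2/L\le\sum_\ell b_\ell\le qn(1+C\varepsilon).$$

Since $\tilde{\mathbb E}(1-v)^{n'}=\prod(1-v+vd_\ell)\prod(1-vb_\ell)$, it follows that

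$$(1-G_r^+(v))^n\le\tilde{\mathbb E}(1-v)^{n'}\le(1-G_r^-(v))^ne^{2vn^2/L}.$$

As $n=o(L)$, the last factor adds at most

$$C\frac{vn^2}Le^{-vn/8}\le\frac C{Lv}f_{G_r^-(v)}(n).$$

If $k\notin S_{\ell_0}(r)$, then requiring that $\ell_0$ does not see $k$ replaces its factor in the product by $1-n/L$. Moreover, $ng(1-g)^n\le f_g(n)$ for $g\in(0,1]$. These facts give

$$\tilde{\mathbb E}f_v(n')\ge\Bigl(1-\frac C{Lv}\Bigr)f_{G_r^-(v)}(n),\qquad \tilde{\mathbb E}\varphi_k(r+1,v)\le\Bigl(1+\frac C{Lv}\Bigr)\varphi_k(r,G_r^+(v)).\tag{6}$$

The second inequality is trivial when $k\in S_{\ell_0}(r)$.

**Iteration.** Set $u_t^\pm=u$ and $u_r^\pm=G_r^\pm(u_{r+1}^\pm)$. Use (5), together with $\prod_{i\le r}(1\pm C_1q_i\varepsilon_i)=1+O(\varepsilon_r)$, to obtain

$$\frac1{u_0^\pm}=\frac{1+O(\varepsilon_t)}u+\sum_{r<t}(1+O(\varepsilon_r))(q_r+O(q_r^2))=\frac{1+O(\varepsilon_t)}u+\ln t+O(1).$$

In the same way, $1/u_r^\pm=O(1/u+\ln(t/r))$ for $r\ge1$. For $t_0$ large, it follows that

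$$\prod_{r=1}^t\Bigl(1\pm\frac C{Lu_r^\pm}\Bigr)=e^{O(t/(Lu))},\tag{7}$$

and all partial products lie between positive constants. Define

$$\Phi_r^-=\sum_kZ_k(r)f_{u_r^-}(n_k(r)),\qquad\Phi_r^+=\sum_kZ_k(r)\varphi_k(r,u_r^+).$$

Then $\Phi_0^\pm=Lu_0^\pm+O(1)$. At a regular time $r$, multiply (6) by $Z_k(r)$ and sum over $k$. By (R2) and (R4), modules with a slow holder cause an error of at most $L^{0.96}q_r$. These errors total $O(L^{0.96}\Lambda)$.

Irregular times contribute $o(1)$ in expectation, because $Z_k\le(1-\gamma)^{-L}\le2L^2$ always holds. Taking expectations and using (7) proves (a).

For (b), take $\gamma=0$. Divide $\Phi_r^\pm$ by the partial products in (7), and apply (4) with $b=O(1)$. Finish with a union bound over $\ell_0$. ∎

### S.3 Proof of Theorem 3.2

Take $u=1$ in Lemma S.2(b). Since $(t/L)\ln t=O(1)$, this gives $L/K_t=\ln t+O(1)$ for all $t_0\le t\le t_*$. Smaller $t$ are covered because $K_t$ is nonincreasing.

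From now on, a quantity with no time argument refers to time $t_*$. Let $A$ be the set of active modules, $K=|A|$, and $N_\ell=|S_\ell\cup A|$. The *favorite* of a location is its best module in $A$. The *fans* $F_k$ of $k$ are the locations whose favorite is $k$. An *anchor* of $k$ is a fan that holds $k$ at time $t_*$. Anchors never switch, so an anchored module survives.

Given $\mathcal H_{t_*}$, location $\ell$ is an anchor with probability $s_\ell/N_\ell$. Each module of $A\setminus S_\ell$ is its favorite with probability $1/N_\ell$.

There is an event $\mathcal G\in\mathcal H_{t_*}$ of probability $1-O(L^{-4})$ on which (R1)–(R3) hold and, with $\gamma_\pm=(\mu\pm C)/L$,

$$\gamma_-\le\frac1{N_\ell}\le\frac1K\le\gamma_+,\qquad\frac\tau2\le\frac{s_\ell}{N_\ell}\le2\tau\qquad\text{for all }\ell,\tag{8}$$

$$\#\{k\in A:n_k\le j\}\le CjL/\Lambda^2\qquad\text{for all integers }j\ge1.\tag{9}$$

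For (8), note that $\sum_k\varphi_k(t_*,1)=N_{\ell_0}$, and that (R2) allows no slow location at time $t_*$. For (9) with $j\le\Lambda$, the count is at most $2\bigl(K-\sum_kf_{1/(2j)}(n_k)\bigr)$, and Lemma S.2(b) applies. For $j>\Lambda$, the bound on $K$ suffices.

Different modules have disjoint sets of holders, so they are anchored independently given $\mathcal H_{t_*}$. By (8) and Lemma S.2(b), with probability $1-O(L^{-4})$ the conditional mean of the number of anchored modules is at least

$$\sum_kf_{\tau/2}(n_k)\ge\frac L{\mu+C}.$$

Hoeffding's inequality gives $K_\infty\ge L/(\mu+C)$ with a larger $C$. Monotonicity now covers all $t\ge t_*$.

Finally, the top-ranked module of $\ell$ lies in $S_\ell\cup A$ with conditional probability $N_\ell/L$. On $\mathcal G$ this is $(1+o(1))/\Lambda$, which proves the last claim. ∎

### S.4 Proof of Theorem 3.3

**(a)** Fix $\theta>0$ and take $u=\theta/\ln t$ in Lemma S.2(b). Both $\varepsilon_t$ and $t/(Lu)$ tend to zero, so

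$$\frac1{K_t}\sum_kf_u(n_k(t))\to\frac\theta{1+\theta}.$$

Also, $(1-u)^n-e^{-un}\to0$ uniformly in $n$. The empirical Laplace transform of $n_k(t)/\ln t$ over active modules therefore tends to $1/(1+\theta)$, that of the exponential law.

**(b)** An inactive module has $Z_k^\gamma\ge1$. Lemma 3.1 thus gives

$$\sum_{k\in A}Z_k^\gamma\le K+\Bigl(\sum_kZ_k^\gamma-L\Bigr),\qquad\mathbb E\sum_{k\in A}Z_k^\gamma\le\mathbb EK=(1+o(1))\frac L\Lambda.\tag{10}$$

Let $0<z<1$ and $\gamma=(1-z)\gamma_-$. On $\mathcal G$, for $k\in A$, independence and (8) give

$$\mathbb E[z^{|F_k|}\mid\mathcal H_{t_*}]\le(1-\gamma)^{L-m_k}\prod_{\ell:\psi(\ell)=k}(1-\gamma s_\ell)=(1-\gamma)^LZ_k^\gamma.$$

Consequently,

$$\mathbb E\Bigl[\mathbf 1_{\mathcal G}\sum_{k\in A}z^{|F_k|}\Bigr]\le C\frac L\Lambda e^{-(1-z)\mu}.\tag{11}$$

Take $z=1-\eta$. Since $\eta+(1-\eta)\ln(1-\eta)\ge\eta^2/2$, the expected number on $\mathcal G$ of modules in $A$ with at most $(1-\eta)\Lambda$ fans is at most $L^{1-\eta^2/2+o(1)}$.

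A surviving module ends up held by all its fans. So, for every $\eta\in(0,1)$, all but a vanishing fraction of the survivors have usage at least $(1-\eta)\Lambda$. Their mean usage is $(1+o(1))\Lambda$ by Theorem 3.2, which forces the upper bound as well. ∎

### S.5 Proof of Theorem 3.4

#### Arbitrary rankings

If $R>t$, some location has never seen a module that is still active at time $t$. In each generation it had probability at least $1/L$ of seeing that module. Hence

$$\Pr(R>t)\le L^2e^{-t/L},\tag{12}$$

and $\mathbb ER=O(L\log L)$. For a matching example, similar to one in [6], let locations $2i-1$ and $2i$ both rank module $2i-1$ first and module $2i$ second. Then $R$ is at least the maximum of $\lfloor L/2\rfloor$ independent geometric variables with mean $L$. This gives the last entry of Table 1.

#### Lists

Return to independent rankings. The *list* of $\ell$ consists of the modules in $A$ that it ranks at least as high as $\psi_{t_*}(\ell)$. After time $t_*$ it can hold only modules on its list. Given $\mathcal H_{t_*}$, for distinct $j,k,k'\in A\setminus S_\ell$,

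$$\begin{aligned}\Pr(k\text{ listed})&=\frac1{s_\ell+1},\\ \Pr(j\text{ favorite},\ k\text{ listed})&=\frac1{N_\ell(s_\ell+1)},\\ \Pr(j\text{ favorite},\ k,k'\text{ listed})&=\frac2{N_\ell(s_\ell+1)(s_\ell+2)}.\end{aligned}\tag{13}$$

On $\mathcal G$, each of $s_\ell$, $N_\ell$, and $N_\ell-s_\ell$ has order $L/\Lambda$.

#### Upper bound

Let $x\ge1$, $h=\lceil L(\ln\Lambda+x)\rceil$, and $y=(1-1/L)^h\le e^{-x}/\Lambda$. If $R>t_*+2h$, then some location $\ell$ has a listed module $k\notin S_\ell$ that is still active, and still unseen by $\ell$, at time $t_*+2h$.

Condition on $\mathcal H_{t_*}$ and all rankings. Fix $\ell$ and a listed $k\notin S_\ell$, and let $j=|F_k\setminus\{\ell\}|$. In each generation, designate the lowest-indexed holder of $k$, or location 1 if there is none. Let $i$ count those of the $j$ fans that draw a designated location during the first $h$ generations after $t_*$. Then $i\sim\mathrm{Bin}(j,1-y)$.

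If $k$ stays active, these $i$ fans hold it from time $t_*+h$ on. So $\ell$ must avoid the designated locations for $h$ generations, and then avoid these fans for $h$ more. This has probability

$$y\,\mathbb Ey^i\le y(2y)^j\le y\Lambda^{-j}.$$

Now average over the rankings. Whether $\ell$ lists $k$ is independent of $F_k\setminus\{\ell\}$, and has probability $O(\Lambda/L)$. By (8), replacing $F_k\setminus\{\ell\}$ with $F_k$ costs a factor of at most two in the expectation. Applying (11) with $z=1/\Lambda$ gives

$$\Pr(R>t_*+2h,\ \mathcal G)\le Cy\Lambda\ \mathbb E\Bigl[\mathbf 1_{\mathcal G}\sum_{k\in A}\Lambda^{-|F_k|}\Bigr]\le Ce^{-x}.$$

By (12) and Cauchy–Schwarz, $\mathbb E[R\mathbf 1_{\mathcal G^c}]=o(1)$. This proves the upper tail bound, and also $\mathbb ER\le2L\ln\Lambda+O(L)$.

#### Lower bound

Fix a small $\delta>0$, and then choose $\tau$ small in terms of $\delta$. Constants may depend on both. Write $Z_k=Z_k^{\gamma_+}$.

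**Step 1: modules of moderate usage carry enough weight.** Let

$$\mathcal M=\{k:\delta^2\Lambda\le n_k\le\Lambda/\delta^2\},\qquad W=\sum_{k\in\mathcal M}Z_k.$$

Put $g=f_{1/(\delta\Lambda)}-f_{\delta/\Lambda}$. Then $g(n_k)\le\mathbf 1[k\in\mathcal M]+\delta\mathbf 1[k\in A]$.

The constants in Lemma S.2(a) are absolute. So, as $L\to\infty$ and then $\tau\to0$, its two bounds on $(\Lambda/L)\,\mathbb E\sum_kZ_kf_{\theta/\Lambda}(n_k)$ both tend to $\theta/(1+\theta)$. For small $\tau$, it follows that $\mathbb E\sum_kZ_kg(n_k)\ge(1-3\delta)L/\Lambda$. With (10), this gives $\mathbb EW\ge(1-5\delta)L/\Lambda$.

Let $W'=K+\sum_kZ_k-L$. By (10), $W'\ge W$ and $\mathbb E(W'-W)\le6\delta L/\Lambda$. The $Z_k$ have nonpositive covariances by Lemma 3.1, so Lemma S.1 gives $\operatorname{Var}\sum_kZ_k\le L^{1.002}$. Hence $W'\Lambda/L\to1$ in probability. By Markov's inequality, with probability at least $1-19\delta$, the event $\mathcal G$ holds and

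$$W\ge L/(2\Lambda).$$

Condition on such a history. By (R3) and the choice of $\tau$, every $k\in\mathcal M$ has $m_k\le L/2$.

**Step 2: reveal the anchors.** Let $a_k$ be the number of anchors of $k$, and call the non-anchors *restless*. Define

$$B=\{k\in A:a_k\le1\},\qquad\mathcal C=\{k\in\mathcal M:a_k=1\},\qquad\rho_k=\sum_{\substack{\ell\text{ restless}\\k\notin S_\ell}}\frac1{N_\ell-s_\ell}.$$

Thus $\rho_k$ is the expected number of restless fans of $k$, given the set of anchors. Let $w_k=\sqrt{\Lambda/(1+a_k)}$ if $m_k\le L/2$, and $w_k=\Lambda/(1+a_k)$ otherwise. With probability at least $1-\delta$, the following hold:

$$\rho_k=\gamma_+(L-m_k)+O(1)\quad\text{for all }k\in A,\tag{14}$$

$$\sum_{k\in\mathcal C}e^{-\rho_k}\ge c\Lambda,\tag{15}$$

$$|B|\le CL/\Lambda^2,\qquad\sum_{k\in A}w_k\le CL/\Lambda.\tag{16}$$

For (14), the mean of $\rho_k$ is $\sum_{\ell:k\notin S_\ell}1/N_\ell$. Use (8) and Hoeffding's inequality, with independent terms of size $O(\Lambda/L)$.

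For (15), note that (8) gives

$$\Pr(a_k=1)\ge\frac\tau2\,n_k\prod_{\ell:\psi(\ell)=k}(1-\gamma_+s_\ell).$$

Therefore $\sum_{k\in\mathcal M}\mathbf 1[a_k=1](1-\gamma_+)^{L-m_k}$ has mean at least $c\Lambda(1-\gamma_+)^LW\ge c\Lambda$. Its terms are independent and lie in $[0,1]$. Chebyshev's inequality and (14) give (15).

For (16), use (9) to get

$$\mathbb E|B|\le2\sum_{k\in A}\mathbb E2^{-a_k}\le2\sum_{k\in A}(1-\tau/4)^{n_k}\le CL/\Lambda^2.$$

Next, $\mathbb E(1+a_k)^{-1}\le2/(\tau n_k)$, and by (R3), $m_k>L/2$ implies $n_k\ge\Lambda$. So $\mathbb Ew_k\le C\sqrt{\Lambda/n_k}$ in both cases. Summing (9) over dyadic ranges up to $\Lambda$, and using $K=O(L/\Lambda)$ beyond that, gives $\sum_{k\in A}n_k^{-1/2}\le CL\Lambda^{-3/2}$. Markov's inequality now gives (16).

Condition on a set of anchors satisfying (14)–(16). The rankings remain independent. For a restless location, the probabilities in (13) grow by a factor of at most two.

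**Step 3: many modules have exactly two fans.** Say that a restless location is *tied* to $k\in\mathcal C$ if it lists $k$ and its favorite lies in $B$. Since $\mathcal C\subseteq B$, every restless fan of $k$ is tied to it. Call $k\in\mathcal C$ *isolated* if exactly one location is tied to it and that location is a fan of $k$. Denote that location by $\ell_k$.

Let $p_{\ell k}$ be the probability that a restless $\ell$ is tied to $k$. By (13) and (16):

- if $k\notin S_\ell$, then $p_{\ell k}=1/(N_\ell-s_\ell)+O(1/L)$;
- if $\ell$ is one of the $O(\Lambda)$ holders of $k$, then $p_{\ell k}\le|B|/(N_\ell-s_\ell)=O(1/\Lambda)$;
- otherwise $p_{\ell k}=0$.

Uniformly over $k\in\mathcal C$, it follows that

$$\Pr(k\text{ isolated})=(1+o(1))\rho_k\prod_\ell(1-p_{\ell k})\ge c\rho_ke^{-\rho_k}.\tag{17}$$

Here $\rho_k\ge\Lambda/3$ by (14). So by (15), the number $I$ of isolated modules has $\mathbb EI\ge c\Lambda^2$.

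For distinct $k,k'\in\mathcal C$, let $\beta_\ell$ be the probability that $\ell$ is tied to both. By (13), it is $O(\Lambda^2/L^2)$ if $\ell$ has seen neither, $O(\Lambda/L)$ if $\ell$ holds one, and zero otherwise. Thus $\sum_\ell\beta_\ell=o(1)$. The probability that $\ell$ is tied to neither is at most $(1-p_{\ell k})(1-p_{\ell k'})(1+2\beta_\ell)$. Summing over the choices of $\ell_k$ and $\ell_{k'}$, and comparing with (17), gives

$$\Pr(k,k'\text{ isolated})\le(1+o(1))\Pr(k\text{ isolated})\Pr(k'\text{ isolated}).$$

By Chebyshev's inequality, $I/\mathbb EI\to1$ in probability.

**Step 4: the other users leave quickly.** A *visitor* of an isolated module $k$ is a location that lists $k$, other than its anchor and $\ell_k$. Every visitor is restless and has its favorite outside $B$.

For each $j\in A\setminus B$, run an auxiliary process on $F_j$, using the actual draws after time $t_*$. The anchors of $j$ start *informed*, and a fan becomes informed when it draws an informed fan of $j$. Informed fans hold $j$ forever. Let $\sigma_\ell$ be the number of generations until the fan $\ell$ is informed.

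Given the fan sets, $\mathbb E\sigma_\ell\le L/a_j$. A better bound holds if $j$ has at least $d=\lceil\Lambda/8\rceil$ restless fans. Keep only $d$ of them, including $\ell$, which can only delay the process. Suppose that $X$ fans are informed and $U$ are not. By (2), $UX\le L$, so someone becomes informed in the next generation with probability at least $UX/(2L)$. The expected increase of $\ln X$ is therefore at least $U/(4L)$.

The total increase of $\ln X$ is $\ln(1+d/a_j)$. The sum of $U$ over all generations is the sum of the $d$ waiting times. By symmetry,

$$\mathbb E\sigma_\ell\le\frac{4L}d\ln\Bigl(1+\frac d{a_j}\Bigr)\le\frac{4L}{\sqrt{da_j}}.\tag{18}$$

Now condition on $k$ being isolated and on the identity of $\ell_k$. The other restless locations stay independent, and each is conditioned on an event of probability $1-o(1)$. This conditioning can only raise their probability of having a given favorite $j\notin B$.

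Condition further on $\ell$ being a visitor of $k$ with favorite $j$. If $m_j\le L/2$, the number of other restless fans of $j$ is a sum of independent indicators with mean at least $\rho_j-o(1)\ge\Lambda/3$. It is at least $d$ except with probability $L^{-c}$. Use (18) in that case, and the bound $L/a_j$ in all other cases. This gives

$$\mathbb E\sigma_\ell\le C(L/\Lambda)w_j+L^{1-c}.$$

By (13), the expected number of visitors of $k$ with a given favorite $j$ is at most

$$L\cdot C\Lambda^2/L^2+n_k\cdot C\Lambda/L\le C\Lambda^2/L.$$

Sum over $j$ and use (16). Given that $k$ is isolated, it has $O(\Lambda)$ visitors in expectation, and

$$\mathbb E\sum_{\ell\text{ visitor of }k}\sigma_\ell\le\frac{C\Lambda^2}L\sum_{j\in A}\Bigl(\frac L\Lambda w_j+L^{1-c}\Bigr)\le CL.$$

Call an isolated module *quiet* if it has at most $L/4$ visitors and this sum of waiting times is at most $C_2L$. The expected number of isolated modules that are not quiet is at most $(C/C_2+o(1))\mathbb EI$. For $C_2$ large, Step 3 and Markov's inequality show that there are at least $c\Lambda^2$ quiet modules with probability at least $1-\delta$.

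**Step 5: one fan waits for a long time.** Condition on all rankings and all the times $\sigma_\ell$. These times depend only on the draws of locations whose favorites lie outside $B$. The locations $\ell_k$ are distinct and have favorites in $B$, so their future draws are still independent and uniform.

For a quiet module $k$, let $v_r$ count its visitors with $\sigma_\ell>r$. Then $v_r\le L/4$ and $\sum_rv_r\le C_2L$. Until $\ell_k$ adopts $k$, the only possible holders of $k$ at time $t_*+r$ are these visitors and the anchor.

Fix $x$, and let $h=\lceil L(2\ln\Lambda-x)\rceil$. The probability that $\ell_k$ avoids these locations for $h$ generations is

$$\prod_{r<h}\Bigl(1-\frac{1+v_r}L\Bigr)\ge\Bigl(1-\frac1L\Bigr)^he^{-4C_2}\ge\frac{ce^x}{\Lambda^2}.$$

If it does, then at time $t_*+h$ its favorite is active but it does not hold it, so $R>t_*+h$. These avoidance events are independent over the quiet modules. Collecting the failure probabilities,

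$$\limsup_{L\to\infty}\Pr(R\le2L\ln\Lambda-xL)\le21\delta+\exp(-ce^x).$$

Let $x\to\infty$, and then $\delta\to0$. This proves the lower tail bound, which also gives $\mathbb ER\ge(2-o(1))L\ln\ln L$. ∎
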